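# Valid and efficient confidence bands beyond the $n^{-1/4}$ rate in $L^\infty$- and $L^2$-sensitivity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analysis replaces the unconfoundedness assumption by bounds on causal effects. Zhang and Zhao (2022) gave efficient estimators and simultaneous confidence bands for such bounds in an $L^\infty$-model and an $L^2$-model, provided every nuisance function is estimated faster than $n^{-1/4}$. With $d$ covariates, this requires Hölder smoothness above $d/2$. We construct a lower confidence band that is efficient once the smoothness exceeds $d/4$ in $L^2$-analysis and $d/3$ in $L^\infty$-analysis. The same band keeps its coverage when the outcome conditions for efficiency fail. The outcome may be discrete, and its distribution may depend arbitrarily on the covariates if the propensity score has smoothness above $d/2$. We prove that the threshold $d/4$ cannot be lowered. For bands with this coverage property, the threshold $d/3$ cannot be lowered by more than $4/3$.

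## 1 Introduction

An observational study cannot rule out unmeasured confounding, so its conclusions are often accompanied by bounds that allow a limited amount of it. In the marginal sensitivity model of Tan (2006), the limit is an $L^\infty$-constraint, and the sharp bounds were found by Dorn and Guo (2023). Zhang and Zhao (2022) introduced an $L^2$-analysis that limits confounding on average. Their Theorems 3 and 6 give Gaussian process limits for one-step estimators in both analyses, and hence simultaneous confidence bands. These theorems assume nuisance errors of order $o_P(n^{-1/4})$, a condition the authors identify as a limitation. The revised paper (Zhang and Zhao, 2026) tightens the $L^2$-model and keeps the condition. Over Hölder balls in $d$ dimensions, it requires smoothness above $d/2$ (Stone, 1982).

Two lines of work bear on this problem. The first uses duality: a poorly estimated dual variable still gives a valid, though conservative, bound. This idea appears in Dorn and Guo (2023), Jin et al. (2022), Ji et al. (2023) and Bücker (2026). The closest result is that of Dorn et al. (2021), whose $L^\infty$-intervals remain valid when the quantile estimator is inconsistent. Their efficiency theorem still needs quantile error $o_P(n^{-1/4})$, because the duality gap is quadratic in that error.

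The second line removes quadratic errors, through higher-order influence functions (Robins et al., 2008; Zhang et al., 2026) or double cross-fitting (Newey and Robins, 2018; McClean et al., 2024). Such gains need structure beyond nuisance convergence rates (Balakrishnan et al., 2023). In sensitivity analysis they also carry a risk. A second-order correction tightens the bound, so it gives up the protection of duality.

This article obtains both properties with one band. Write $\beta$ for the smoothness of the outcome nuisance functions in the covariates. The conditions for efficient inference compare as follows.

| | Zhang and Zhao (2022) | This article | Impossible for a valid band |
|---|---|---|---|
| $L^2$-analysis | $\beta>d/2$ | $\beta>d/4$ | $\beta<d/4$ |
| $L^\infty$-analysis | $\beta>d/2$ | $\beta>d/3$ | $\beta<\max\{d/4,(d-4)/3\}$ |

The smoothness required of the propensity score also falls from $d/2$ to $d/4$. The procedure does not need to know either smoothness.

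Section 2 puts the two analyses in a common dual form. Section 3 estimates the dual value at a pilot, and adds an estimate of the duality gap only if a multiscale test supports the quadratic approximation behind it. It ends with the impossibility results. Proofs are in the appendices.

Several tools are borrowed. The estimator of the dual value uses double cross-fitting, with products of independent estimates as in Koltchinskii and Li (2023). Testing before adapting is familiar from nonparametric confidence sets (Bull and Nickl, 2013; Carpentier, 2013). To our knowledge, the test for the duality gap and the threshold near $d/3$ are new.

### 1.1 Preliminary: assumption & notation

We observe $n$ independent copies of $O=(X,Z,Y)\sim\mathbb P$, with binary treatment $Z$ and $Y=Y(Z)$. Let $e(x)=\mathbb P(Z=1\mid X=x)$. Let $F(\cdot\mid x)$ be the distribution function of $Y$ given $X=x,Z=1$, and $\mathbb E_{Y|X,1}$ the corresponding expectation. We treat lower bounds on $\mathbb E[Y(1)]$. The other bounds follow by replacing $Y$ with $-Y$ or $Z$ with $1-Z$.

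The Hölder norm $\|\cdot\|_{C^\beta}$ uses $\lceil\beta\rceil-1$ derivatives, so $C^1$ means Lipschitz. We take $\|\cdot\|_{C^0}$ to be the supremum norm.

**Assumption 1.** The law $\mathbb P$ belongs to the class $\mathcal P(\alpha,\beta,L)$ defined by the following conditions.

1. $X$ has a density $f$ on $[0,1]^d$ with $1/L\le f\le L$.
2. $1/L\le e\le1-1/L$ and $\|e\|_{C^\alpha}\le L$.
3. $\mathbb E_{Y|X,1}[\exp(|Y|/L)]\le L$, and $\|F(y\mid\cdot)\|_{C^\beta}\le L$ for every $y$.

Our positive results assume
$$\alpha>d/4,\qquad\beta\ge0,\qquad\alpha+\beta>d/2.\tag{1}$$
No outcome density is assumed. When $\beta=0$, only the tail condition restricts the outcome.

Constants $c,C>0$ and the symbols $\lesssim,\asymp,O_P,o_P$ are uniform over the class under discussion. "With high probability" (w.h.p.) means with probability tending to one uniformly over that class. For functions of $x$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. We often omit the argument $X$.

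## 2 IPW sensitivity analysis

Let $h(X,Y)$ be the ratio of the observed-data to the full-data propensity score. Then $\mathbb E[Y(1)]=\mathbb E\,\mathbb E_{Y|X,1}[hY]$ and $\mathbb E_{Y|X,1}[h]=1$. Every program below includes this last constraint.

### 2.1 $L^\infty$-analysis

For $\Gamma>1$, the sharp lower bound is
$$\theta(\Gamma)=\inf\big\{\mathbb E\,\mathbb E_{Y|X,1}[hY]:\ e+(1-e)/\Gamma\le h\le e+\Gamma(1-e)\big\}.$$

### 2.2 $L^2$-analysis

For $\lambda>0$, the Lagrangian program is
$$\theta(\lambda)=\inf\big\{\mathbb E\,\mathbb E_{Y|X,1}[h^2/2+\lambda hY]:\ h\ge\kappa e\big\}.$$
We cover both $\kappa=0$ (Zhang and Zhao, 2022) and $\kappa=1$ (Zhang and Zhao, 2026).

Let $\psi_1(\lambda)$ and $\psi_2(\lambda)$ be the averages of $h^2$ and $hY$ at the solution, so that $\theta=\psi_1/2+\lambda\psi_2$. Let $B(\Sigma)$ be the infimum of the average of $hY$ over feasible $h$ whose average $h^2$ is at most $\Sigma$. By these definitions,
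$$B(\Sigma)\ge\{\theta(\lambda)-\Sigma/2\}/\lambda,\quad\text{with equality at }\Sigma=\psi_1(\lambda).\tag{2}$$
Thus the sensitivity curve $(\psi_1(\lambda),\psi_2(\lambda))$ lies on the graph of $B$.

### 2.3 A common dual formulation

Write $t$ for $\Gamma$ or $\lambda$. It ranges over a compact interval $\mathcal D$ in $(1,\infty)$ or $(0,\infty)$, respectively. Set $\kappa=0$ in $L^\infty$-analysis, and define:

| | $k$ | $u(e)$ | $w(e)$ | $\Psi_0(e,y)$ |
|---|---|---|---|---|
| $L^\infty$ | 1 | $1/(1+\Gamma)$ | $(\Gamma-1/\Gamma)(1-e)$ | $\{e+(1-e)/\Gamma\}y$ |
| $L^2$ | 2 | $(1-\kappa e)/\lambda$ | $\lambda^2$ | $\kappa e(1+\lambda y)$ |

Let $g_0(q,y)=1\{y\le q\}$ and $g_j(q,y)=(q-y)_+^j/j!$ for $j=1,2$. Put $A_j(x,q)=\int g_j(q,y)\,dF(y\mid x)$, and let $A_{-1}(x,q)$ be the conditional density when it exists. The function
$$\Psi(e,q,y)=\Psi_0(e,y)+w(e)\{u(e)q-g_k(q,y)\}$$
is affine in $e$. The dual value of a bounded function $q(\cdot)$ is
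$$V(q)=\mathbb E\,\mathbb E_{Y|X,1}[\Psi(e(X),q(X),Y)]-\kappa\,\mathbb E[e(X)^2]/2.$$

The next result restates the known solutions in a form that allows atoms.

**Proposition 1.** Under Assumption 1, $\theta=\max_qV(q)=V(\xi)$, where $\xi(x)=\inf\{q:A_{k-1}(x,q)\ge u(e(x))\}$.

For efficiency, but not for coverage, we use a further assumption.

**Assumption 2.** The law belongs to the subclass $\mathcal P^*(\alpha,\beta,L)$ of $\mathcal P(\alpha,\beta,L)$ on which the conditional density is at most $L$ and $\|\xi\|_{C^\beta}\le L$ for every $t\in\mathcal D$. In $L^\infty$-analysis, the density is also $L$-Lipschitz in $y$ and at least $1/L$ at $y=\xi(x)$.

Let $m_q(X)=\mathbb E_{Y|X,1}[\Psi(0,q(X),Y)]$. After rearrangement, the uncentered efficient influence function of $\theta$ (Dorn et al., 2021; Zhang and Zhao, 2022, 2026) is
$$\phi=Z\Psi(1,\xi,Y)+(1-Z)m_\xi+Z(1/e-1)\{\Psi(0,\xi,Y)-m_\xi\}-\kappa(Ze-e^2/2).$$

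## 3 Statistical inference

For a pilot estimate $\hat q$ of $\xi$, write
$$\theta=V(\hat q)+G,\qquad G\ge0.$$
We estimate the two terms separately, at each point of an equally spaced grid $\mathcal D_n$ of $n$ points spanning $\mathcal D$.

**Folds and fits.** Let $\ell=\exp\sqrt{\log n}$. It grows faster than every power of $\log n$ and more slowly than every positive power of $n$. Set aside folds $0,\dots,4$, whose sizes are independent Poisson variables with mean $N=n/\log n$. Let $\mathbb P^{(l)}$ denote summation over fold $l$, divided by $N$. The other $n'=n(1-o_P(1))$ observations form the evaluation sample. On the negligible event that the fold sizes total more than $n/2$, the procedure may be defined arbitrarily.

Level $j$ is the partition of $[0,1]^d$ into $K_j=2^{dj}$ equal cubes, called cells. "About $K$ cells" means the first level with $K_j\ge K$. Let $S_j$ be the space of functions that are polynomials of degree at most $d$ on each cell. Fix a Lebesgue-orthonormal basis of $S_j$ with each element supported on one cell.

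A *fit* is a weighted least-squares regression onto some $S_j$. It is set to zero on any cell where the weighted Gram matrix under $\mathbb P^{(l)}$ has an eigenvalue outside $[\log^{-3}n,\log^3n]$. Fits of $Z$ have weight one, and outcome regressions have weight $Z$.

Let level $j_0$ have about $n^{(k+2)/(k+4)}\ell^{-12}$ cells, and level $j_1$ about $n^{(k+2)/4}\ell^{-12}$ cells. For $j_0\le j\le j_1$, put
$$\varepsilon_j=(K_j/n)^{1/2},\qquad r_j=\ell^{-5}K_j^{-1/(k+2)},\qquad\delta=r_{j_0}\asymp n^{-1/(k+4)}\ell^{-k}.$$

**Pilot.** Use fold 0 as follows.

1. Let $\tilde e$ be the fit of $Z$ with about $n^{2/3}\ell^{-12}$ cells, clipped to $[1/\log n,1-1/\log n]$. Put $\tilde u=u(\tilde e)$ and $\tilde w=w(\tilde e)$.
2. Let $\tilde A_0(\cdot,q)$ and $\tilde A_1(\cdot,q)$ be the fits of $g_0(q,Y)$ and $g_1(q,Y)$ at level $j_0$.
3. Let $\tilde q(x)$ minimize $|\tilde A_{k-1}(x,q)-\tilde u(x)|$ over $q\in n^{-1}\mathbb Z\cap[-\log n,\log n]$. Let $\hat q$ be its Lebesgue projection onto $S_{j_0}$.
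4. Estimate the curvature $A_{k-2}(x,\xi(x))$ by $\tilde A_0(x,\tilde q)$ if $k=2$, and by $\{\tilde A_0(x,\tilde q+\sqrt\delta)-\tilde A_0(x,\tilde q)\}/\sqrt\delta$ if $k=1$. Clip the result to $[1/\log n,\log n]$ and call it $\tilde H(x)$.

### 3.1 One-step estimation: the dual value

The fits in this subsection use about $n\ell^{-12}$ cells. Let $\hat e_1,\hat e_2$ be fits of $Z$ on folds 1 and 2. Estimate $1/e$ by
$$\hat\omega=\tilde e^{-1}\big\{1+(1-\hat e_1/\tilde e)+(1-\hat e_1/\tilde e)(1-\hat e_2/\tilde e)\big\}.$$

On fold 3, fit $\Psi(0,q,Y)$ for each constant $q$. Let $\check m(x)$ be the value at $x$ of the fit with $q=\hat q(x)$. Obtain $\hat m$ by adding to $\check m$ the fit of $\Psi(0,\hat q(X),Y)-\check m(X)$ on fold 4. Our score is
$$\hat\phi=Z\Psi(1,\hat q,Y)+(1-Z)\hat m+Z(\hat\omega-1)\{\Psi(0,\hat q,Y)-\hat m\}-\tfrac\kappa2\{Z(\hat e_1+\hat e_2)-\hat e_1\hat e_2\}.$$
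Below, $\mathbb P\hat\phi$ is its mean with the training folds held fixed.

**Proposition 2.** Under Assumption 1 and (1), w.h.p. $|\mathbb P\hat\phi-V(\hat q)|\le n^{-1/2}/\ell$ for all $t\in\mathcal D_n$.

### 3.2 Second-order estimation: the duality gap

Let $\dot g(q,y)=(q-y)_+$ if $k=2$, and $\dot g(q,y)=\min\{1,n(q-y)_+\}$ if $k=1$. This is the derivative of $g_k$ in $q$, slightly smoothed when $k=1$. Define
$$\rho(O)=u(Z)-\tilde u+(Z/\tilde e)\{\tilde u-\dot g(\hat q,Y)\}.$$

For $l=1,2$ and $j_0\le j\le j_1$, let $\hat s_j^{(l)}$ be the level-$j$ fit of $\rho/\tilde H$ on fold $l$, with weight $\tilde w\tilde H$. It is a noisy Newton step from $\hat q$. Put $\hat s^{(l)}_{j_0-1}=0$ and $\hat z_j^{(l)}=\hat s_j^{(l)}-\hat s_{j-1}^{(l)}$. The gain predicted by the quadratic approximation is estimated by
$$\hat G_0=\mathbb P^{(3)}\Big[\tilde w\big\{\rho\,\hat s^{(1)}_{j_1}-\tfrac12\tilde H\hat s^{(1)}_{j_1}\hat s^{(2)}_{j_1}\big\}\Big].$$

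Without regularity, $\hat G_0$ may overstate $G$. We therefore apply two tests.

**Test 1 (size of the step).** For every $j_0\le j\le j_1$, require
$$\langle\hat z_j^{(1)},\hat z_j^{(2)}\rangle\le r_j^2,\qquad\|\hat z_j^{(1)}\|_\infty\le\ell\varepsilon_j.$$

**Test 2 (accuracy of the quadratic approximation).** Define
$$M(O,s)=\tilde w\big[(Z/\tilde e)\{\dot g(\hat q+s,Y)-\dot g(\hat q,Y)\}-\tilde Hs\big].$$
Take levels $j_0\le i\le j\le j_1$, a level-$i$ cell $\mathcal C$, and polynomials $v,v'$ of degree at most $d$ whose supremum norms $\|v\|_{\mathcal C},\|v'\|_{\mathcal C}$ are at most one. Let $\varphi$ be the vector of basis functions of $S_j$ supported in $\mathcal C$. Put
$$\Delta(O)=\varphi(X)\{M(O,v(X)+v'(X))-M(O,v(X))\},$$
$$a=r_i+\|v'\|_{\mathcal C},\qquad\bar a=\delta+\|v\|_{\mathcal C}+\|v'\|_{\mathcal C},\qquad T=\Big(\frac{K_j}{K_i}\Big)^{1/2}\frac{a^k}n+\frac{a^2\bar a^k}{K_i}.$$
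For every such choice and every coordinate $\Delta_b$ of $\Delta$, require
$$\mathbb P^{(1)}\Delta_b^2\le\ell a^k,\qquad\langle\mathbb P^{(1)}\Delta,\mathbb P^{(2)}\Delta\rangle\le\ell T.$$

If both tests pass, let $\hat G$ be $\hat G_0$ clipped to $[0,n^{-1/3}]$. Otherwise let $\hat G=0$, which leaves the first-order dual bound.

**Proposition 3.** Suppose that Assumption 1 and (1) hold.

(i) W.h.p., $\hat G\le G+n^{-1/2}/\ell$ for all $t\in\mathcal D_n$.

(ii) If Assumption 2 holds and $\beta>d/(k+2)$, then w.h.p. $|\hat G-G|\le n^{-1/2}/\ell$ for all $t\in\mathcal D_n$.

### 3.3 Simultaneous confidence bands

In the evaluation sample, let $\hat\phi_i(t)=\hat\phi(O_i;t)+\upsilon_i/\log n$. The $\upsilon_i$ are independent random signs, included only to exclude zero variances. Let $\bar\phi(t)$ and $\hat\sigma(t)$ be the mean and standard deviation of these values.

With independent standard normal $U_i$, let $\hat c_\nu$ be the conditional $(1-\nu)$-quantile of
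$$\max_{t\in\mathcal D_n}\frac1{\sqrt{n'}}\sum_iU_i\,\frac{\hat\phi_i(t)-\bar\phi(t)}{\hat\sigma(t)}.$$
The estimator and the lower band are
$$\hat\theta=\bar\phi+\hat G,\qquad\underline\theta=\hat\theta-\hat c_\nu\hat\sigma/\sqrt{n'}.$$
All estimates are extended to $\mathcal D$ by using the nearest grid point.

**Theorem 1 (validity).** Under (1), for every $\nu\in(0,1)$,
$$\liminf_{n\to\infty}\ \inf_{\mathbb P\in\mathcal P(\alpha,\beta,L)}\mathbb P\{\underline\theta(t)\le\theta(t)\text{ for all }t\in\mathcal D\}\ge1-\nu.$$

**Theorem 2 (efficiency).** Let $\alpha>d/4$. Let $\beta>d/4$ in $L^2$-analysis and $\beta>d/3$ in $L^\infty$-analysis. Then, uniformly over $\mathcal P^*(\alpha,\beta,L)$,
$$\sup_{t\in\mathcal D}\Big|\hat\theta(t)-\frac1n\sum_{i=1}^n\phi(O_i;t)\Big|=o_P(n^{-1/2}).$$
The coverage of $\underline\theta$ tends to exactly $1-\nu$, and $\sup_t|\underline\theta-\theta|=O_P(n^{-1/2})$. For each law in the class, $\sqrt n(\hat\theta-\theta)/\hat\sigma$ converges weakly in $L^\infty(\mathcal D)$ to the centered Gaussian process whose covariance is the correlation function of $\phi$.

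In $L^2$-analysis, these results transfer to the sensitivity curve. We do not estimate $\psi_1$ and $\psi_2$ separately, so no Bonferroni correction is needed. Define
$$\hat B(\Sigma)=\sup_{\lambda\in\mathcal D}\frac{\hat\theta(\lambda)-\Sigma/2}\lambda,\qquad\underline B(\Sigma)=\sup_{\lambda\in\mathcal D}\frac{\underline\theta(\lambda)-\Sigma/2}\lambda.$$

**Corollary 1.** In the setup of Theorem 1, $\underline B(\Sigma)\le B(\Sigma)$ for all $\Sigma\ge1$ with asymptotic probability at least $1-\nu$. In the setup of Theorem 2, uniformly in $\lambda\in\mathcal D$,
$$\hat B(\psi_1(\lambda))-\psi_2(\lambda)=\frac1{n\lambda}\sum_{i=1}^n\{\phi(O_i;\lambda)-\theta(\lambda)\}+o_P(n^{-1/2}).$$

### 3.4 Comparison: $L^\infty$-analysis vs. $L^2$-analysis

The next theorem applies to any confidence bound with the coverage of Theorem 1 on just one class. It holds even when $e$ and $f$ are known.

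**Theorem 3.** Fix $t$, $\nu\in(0,1)$, $\beta>0$ and a sufficiently large $L$. Let $\underline\theta$ be any statistic with $\liminf_n\inf_{\mathcal P(d,1,L)}\mathbb P(\underline\theta\le\theta)\ge1-\nu$. Then, for some $c>0$,
$$\liminf_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P^*(d,\beta,L)}\mathbb P\{\theta-\underline\theta\ge c\,n^{-\varsigma}\}\ge(1-\nu)/2$$
in each of the following cases:

(i) either analysis, with $\varsigma=4\beta/(4\beta+d)$;

(ii) $L^\infty$-analysis, with $1\le\beta<(d-4)/3$ and $\varsigma=2(\beta+1)/(\beta+d)$.

We have $\varsigma<1/2$ in (i) when $\beta<d/4$, and always in (ii). Consequently, when $d\ge17$ and $d/4<\beta<(d-4)/3$, a valid and efficient band exists for $L^2$-analysis but not for $L^\infty$-analysis.

Part (i) is the classical obstruction for quadratic functionals (Birgé and Massart, 1995). Part (ii) hides a thin disturbance of the outcome density along the unknown quantile surface. Its scaling is related to the curve problems of Arias-Castro et al. (2005).

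## 4 Discussion

Efficient inference on sensitivity curves is possible with nuisance functions that cannot be estimated at rate $n^{-1/4}$. It can also keep the protection that duality gives against irregular outcome distributions.

There are three limitations. First, the results use Hölder classes, exponential tails and a covariate density bounded above and below, whereas Zhang and Zhao state their conditions through nuisance convergence rates. Second, the $L^\infty$ threshold is located only between $\max\{d/4,(d-4)/3\}$ and $d/3$, and we do not claim that $\alpha>d/4$ is necessary. Third, the tuning sequences are chosen for the asymptotic proofs, and we make no claim about finite-sample performance.

## References

Arias-Castro, E., Donoho, D. L., Huo, X. and Tovey, C. A. (2005). Connect the dots: how many random points can a regular curve pass through? *Advances in Applied Probability*, 37, 571–603.

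Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, 23, 11–29.

Bücker, M. (2026). Sharp bounds for a mean under bounded response-probability ratios. arXiv:2612.08073.

Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probability Theory and Related Fields*, 156, 889–919.

Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electronic Journal of Statistics*, 7, 2875–2923.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45, 2309–2352.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118, 2645–2657.

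Dorn, J., Guo, K. and Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

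Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101, 1619–1637.

Zhang, Yulin, Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

Zhang, Yao and Zhao, Q. (2022). Bounds and semiparametric inference in $L^\infty$- and $L^2$-sensitivity analysis for observational studies. arXiv:2211.04697, November 2022 version.

Zhang, Yao and Zhao, Q. (2026). An average-case sensitivity analysis for unmeasured confounding. Revised version of arXiv:2211.04697.

# Appendices

## A Background: moment bounds and fits

Hölder balls are nested up to a change of $L$, so in Appendices A–E we may take $\alpha,\beta\le d$. Throughout, $n$ is sufficiently large.

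Write $W\prec a$, or $W=O_\prec(a)$, if
$$(\mathbb E|W|^p)^{1/p}\le(p\log n)^Ca\quad\text{for all }p\ge2,$$
with $C$ uniform in all indices. This relation is preserved by products and by maxima over polynomially many variables. By Markov's inequality with $p\asymp\log n$, it gives $|W|\le(\log n)^{C'}a$ w.h.p., simultaneously for polynomially many $W$. We use two standard inequalities.

**(M1)** If $W_b\prec a_b$ are independent and centered, then $\sum_bW_b\prec(\sum_ba_b^2)^{1/2}$. This follows from the Marcinkiewicz–Zygmund inequality.

**(M2)** If $\mathbb PW^2\prec a^2$ and $W(O)\prec a\sqrt n$, then $(\mathbb P^{(l)}-\mathbb P)W\prec a/\sqrt n$. This is Rosenthal's inequality for Poisson sums, applied with $p\ge\log n$.

Because fold sizes are Poisson, data in different cells are independent.

**Lemma 1.** Let $\hat s$ be a fit onto $S_j$, where $K=K_j\lesssim n\ell^{-12}$. Suppose its weight is $Z$, or a function of $X$ between $c\log^{-2}n$ and $C\log n$. Suppose the response is $O_\prec(1)$ conditionally on $X$ (and on $Z=1$ when the weight is $Z$). Let $\mu$ be its regression function and $s^\circ$ the population least-squares fit. Then
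$$\|\hat s-s^\circ\|_\infty+\|\hat s-\mathbb E\hat s\|_\infty\prec\sqrt{K/n},\qquad\|\mathbb E\hat s-\mu\|_\infty\prec\inf_{p\in S_j}\|\mu-p\|_\infty+1/n.$$

*Proof.* Work on one cell, where the basis functions are $O(\sqrt K)$. The population Gram matrix has eigenvalues between $c\log^{-2}n$ and $C\log n$. By (M2), the empirical matrix differs from it by $O_\prec(\sqrt{K/n})$. The indicator that the fit is set to zero is therefore $O_\prec(\sqrt{K/n})$, and has expectation at most $n^{-2}$.

Otherwise, the coefficient vector of $\hat s-s^\circ$ is the inverse Gram matrix times a centered empirical average, which is $O_\prec(n^{-1/2})$ by (M2). This proves the first bound.

On the same event, the fit is linear in the responses and reproduces polynomials. By the eigenvalue bounds, its supremum norm is at most $C\log^3n$ times the largest response in absolute value. Taking expectations given the design proves the second bound. ∎

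For the responses $Y$ and $g_j(q,Y)$ with $|q|\lesssim\log n$, the infimum in Lemma 1 is $O_\prec(K^{-\beta/d})$. For $g_0$ this is Taylor's theorem. For the others, integrate by parts and approximate each $F(y\mid\cdot)$. The range $|y|>\log^2n$ contributes $O(1/n)$.

**Lemma 2.** Let $W^1,W^2$ be independent copies of a vector with mean $\bar W$ and $J$ independent blocks. Suppose each block deviates from its mean by $O_\prec(\sigma)$ in Euclidean norm. Then w.h.p., simultaneously over polynomially many such vectors,
$$\big|\langle W^1,W^2\rangle-\|\bar W\|^2\big|\le\tfrac12\|\bar W\|^2+(\log n)^C\sigma^2\sqrt J.$$

*Proof.* The block contributions to the difference are independent, centered and $O_\prec(\sigma\|\bar W_b\|+\sigma^2)$. By (M1), their sum is $O_\prec(\sigma\|\bar W\|+\sigma^2\sqrt J)$. Apply $2xy\le x^2+y^2$. ∎

The tail condition gives $|\xi|\le C$. If $k=2$, Cauchy–Schwarz gives $u^2\le A_0(X,\xi)\,\mathbb E_{Y|X,1}(\xi-Y)^2$. Under Assumption 2, therefore, in both analyses $A_{k-2}(x,\cdot)$ is bounded, Lipschitz and at least $c$ at $\xi(x)$.

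Put $\delta_e=n^{-1/6}\ell^{-2}$. The tuning sequences satisfy
$$\begin{gathered}\ell\varepsilon_{j_0}=o(\delta),\qquad\varepsilon_j\lesssim\ell^{-6},\qquad\sqrt{K_j}/n\lesssim\ell^{-2}r_j^2,\qquad K_j/n\le r_j^{2-k},\\ r_{j_1}\asymp n^{-1/4}\ell^{-k},\qquad\delta^{k+4}\lesssim\ell^{-5}/n,\qquad\delta\lesssim\delta_e\lesssim\delta^{k/2},\qquad\delta_e^2\lesssim\delta^{1+k/2}\lesssim n^{-3/10}.\end{gathered}\tag{3}$$

**Lemma 3.** Under Assumption 1 and (1), w.h.p. $\|\tilde e-e\|_\infty\le\delta_e$. If also Assumption 2 holds and $\beta>d/(k+2)$, then w.h.p., uniformly in $t$,
$$\|\hat q-\xi\|_\infty\le\ell^{1/2}\varepsilon_{j_0},\qquad\|\tilde H-A_{k-2}(\cdot,\xi)\|_\infty\lesssim\delta^{k/2}.$$

*Proof.* Lemma 1 gives $\|\tilde e-e\|_\infty\prec n^{-1/6}\ell^{-6}$, since the approximation error is polynomially smaller.

Under the extra assumptions, $\tilde A_0$ and $\tilde A_1$ likewise have uniform error $O_\prec(\varepsilon_{j_0})$ at all thresholds used. So does $\tilde u$, which is exact if $k=1$. Comparing $\tilde q$ with the grid point nearest to $\xi$ gives $\|A_{k-1}(\cdot,\tilde q)-u\|_\infty\prec\varepsilon_{j_0}$. The function $A_{k-1}(x,\cdot)$ is nondecreasing, with slope bounded below near $\xi$. Hence $\|\tilde q-\xi\|_\infty\le(\log n)^C\varepsilon_{j_0}$ w.h.p.

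Projection onto $S_{j_0}$ is bounded in supremum norm and moves $\xi$ by $O(K_{j_0}^{-\beta/d})=o(\varepsilon_{j_0})$. This proves the bound on $\hat q$. The error in $\tilde H$ is $O(\delta)$ if $k=2$, and $O(\sqrt\delta+\delta/\sqrt\delta)$ if $k=1$. ∎

In Appendices C–E, we condition on fold 0 and assume the applicable conclusions of Lemma 3.

## B Proof of Proposition 1

Fix $X$, and take expectations under $\mathbb E_{Y|X,1}$.

For $k=1$, write $h=h_-+\bar h$, where $h_-=e+(1-e)/\Gamma$. The constraints become $0\le\bar h\le w$ and $\mathbb E\bar h=wu$. Hence
$$\mathbb E[hY]=h_-\mathbb EY+wuq+\mathbb E[\bar h(Y-q)]\ge\mathbb E\Psi(e,q,Y).$$
Equality holds at $q=\xi$ when $\bar h=w$ below $\xi$ and $\bar h=0$ above it. The value at $\xi$ is chosen to meet the mean constraint.

For $k=2$, write $h=\kappa e+\bar h$, so that $\bar h\ge0$ and $\mathbb E\bar h=\lambda u$. The objective is
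$$\mathbb E\Psi_0(e,Y)-\kappa e^2/2+\lambda^2uq+\mathbb E[\bar h^2/2+\lambda\bar h(Y-q)].$$
The last term is at least $-\lambda^2A_2(X,q)$. Equality holds at $q=\xi$ and $\bar h=\lambda(\xi-Y)_+$. ∎

Since $|\xi|\le C$, the maximum may be restricted to $|q|\le C$. It follows that $\theta$ is Lipschitz on $\mathcal D$.

## C Proof of Proposition 2

Write $m=m_{\hat q}$, $K\asymp n\ell^{-12}$ for the number of cells, and $\varepsilon=\ell^{-6}$. Direct calculation gives
$$\mathbb P\hat\phi-V(\hat q)=\int\Big\{(1-e\hat\omega)(\hat m-m)+\frac\kappa2(\hat e_1-e)(\hat e_2-e)\Big\}f.\tag{4}$$

**Mean.** By Lemma 1, $\mathbb E\hat e_l-e\prec K^{-\alpha/d}$. Summing the geometric series gives
$$1-e\,\mathbb E\hat\omega=(1-e/\tilde e)^3+O_\prec(K^{-\alpha/d}).$$
The threshold is constant within each fit defining $\check m$, so $\mathbb E\check m-m\prec K^{-\beta/d}$. The fit on fold 4 is linear in its response. Averaging first over fold 3 and then applying Lemma 1 with $p=0$ gives $\mathbb E\hat m-m\prec K^{-\beta/d}$.

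By independence of the folds and (1), the mean of (4) is
$$O_\prec\big(\delta_e^3+K^{-(\alpha+\beta)/d}+K^{-2\alpha/d}\big)=O_\prec(n^{-1/2}\ell^{-6}).$$

**Fluctuation.** Lemma 1, applied to fold 4 given fold 3, gives $\hat m-m=m^\perp+O_\prec(\varepsilon)$. Here $m^\perp\prec1$ is orthogonal in $L^2(ef)$ to the piecewise polynomials.

On each cell, $e$ and $\tilde e$ are within $n^{-c}$ of a constant $e_0$. Hence
$$1/e-\hat\omega=(\hat e_1-e_0)/e_0^2+O_\prec(\varepsilon^2).$$
The first term is a polynomial of size $O_\prec(\varepsilon)$. By orthogonality, each cell contributes $O_\prec(\varepsilon^2/K)$ to (4). These contributions are independent, so (M1) bounds their centered sum by $O_\prec(\varepsilon^2K^{-1/2})=O_\prec(n^{-1/2}\ell^{-6})$. A union bound over $\mathcal D_n$ completes the proof. ∎

## D Proof of Proposition 3

Define the nonrandom functions $s_j=\mathbb E\hat s_j^{(1)}$, $z_j=s_j-s_{j-1}\in S_j$ and $s=s_{j_1}$. Put
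$$G_0=\mathbb P[\tilde w(\rho s-\tilde Hs^2/2)],\qquad R=\mathbb P\int_0^{s(X)}M(O,y)\,dy.$$
We compare $G$ with $G_0-R$, and show that $R$ is negligible whenever the tests pass.

### D.1 Concentration of the statistics

By Lemmas 1 and 2 and (3), w.h.p., for all $j$ and $t$,
$$\|\hat z_j^{(1)}-z_j\|_\infty=o(\ell\varepsilon_j),\qquad\big|\langle\hat z_j^{(1)},\hat z_j^{(2)}\rangle-\|z_j\|_2^2\big|\le\tfrac12\|z_j\|_2^2+o(r_j^2).\tag{5}$$
Here Lemma 2 uses the level-$(j-1)$ cells as blocks, with $\sigma=n^{-1/2}$.

In Test 2, the increment of $M$ is bounded by $(\log n)^Ca^{k-1}$. Since $a\ge r_j$, (3) gives $\Delta_b^2\le(\log n)^Cna^k$. By (M2), w.h.p.,
$$|(\mathbb P^{(1)}-\mathbb P)\Delta_b^2|\le\tfrac12\mathbb P\Delta_b^2+(\log n)^Ca^k.\tag{6}$$
Also by (M2), Lemma 2 applies to $\mathbb P^{(l)}\Delta$, with the level-$j$ cells as blocks and $\sigma^2=(a^k+\max_b\mathbb P\Delta_b^2)/n$. It gives
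$$\big|\langle\mathbb P^{(1)}\Delta,\mathbb P^{(2)}\Delta\rangle-\|\mathbb P\Delta\|^2\big|\le\tfrac12\|\mathbb P\Delta\|^2+(\log n)^C\sigma^2(K_j/K_i)^{1/2}.\tag{7}$$

The pair $(v,v')$ ranges over a bounded set of fixed dimension. All terms in (6) and (7) are Lipschitz in this pair, with constants polynomial in $n$, and $a\ge1/n$. A net of polynomial size therefore makes both inequalities simultaneous over all choices in Test 2.

Finally, consider any $t$ for which $\|s\|_\infty\le C\ell^{-5}$. We claim that
$$\hat G_0-G_0\prec n^{-1/2}\ell^{-5}.\tag{8}$$
By Lemma 1, both $\hat s^{(l)}_{j_1}$ and the population fit $s^\circ$ are uniformly $O_\prec(\ell^{-5})$. Replacing $\mathbb P^{(3)}$ by $\mathbb P$ in $\hat G_0$ thus costs $O_\prec(n^{-1/2}\ell^{-5})$. By the population normal equations, the result is
$$\int\tilde w\tilde H\big(s^\circ\hat s^{(1)}_{j_1}-\tfrac12\hat s^{(1)}_{j_1}\hat s^{(2)}_{j_1}\big)f,$$
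which has mean $G_0$. Its cell contributions are independent, with fluctuations $O_\prec(\ell^{-5}\varepsilon_{j_1}/K_{j_1})$. Now (M1) gives (8).

### D.2 Proof of part (i)

If a test fails, then $\hat G=0\le G$. Suppose both pass. By (5)–(7),
$$\|z_j\|_2\le2r_j,\qquad\|z_j\|_\infty+\|s_j\|_\infty\lesssim\ell\varepsilon_j,\qquad\|\mathbb P\Delta\|^2\le(\log n)^C\ell T.\tag{9}$$
The last bound uses $\mathbb P\Delta_b^2\le3\ell a^k$, which follows from (6). In particular, (8) applies and $\|s\|_2\lesssim\delta$.

**Bound on $R$.** Since $M(O,0)=0$, telescoping twice gives
$$R=\sum_{j_0\le i\le j\le j_1}\int_0^1R_{ij}(\tau)\,d\tau,\qquad R_{ij}(\tau)=\mathbb P\big[z_j\{M(O,s_{i-1}+\tau_iz_i)-M(O,s_{i-1})\}\big],$$
where $\tau_i=1$ for $i<j$ and $\tau_j=\tau$.

On each level-$i$ cell $\mathcal C$, the pair $(v,v')=(s_{i-1},\tau_iz_i)$ is admissible in Test 2. Equivalence of norms on polynomials gives $\sum_{\mathcal C}a_{\mathcal C}^2\lesssim K_ir_i^2$. Jensen's inequality then gives $\sum_{\mathcal C}a_{\mathcal C}^k\lesssim K_ir_i^k$. Also $\bar a_{\mathcal C}\lesssim\delta+\ell\varepsilon_i$.

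Expand $z_j$ in the orthonormal basis. By Cauchy–Schwarz and (9),
$$R_{ij}^2\le\|z_j\|_2^2\sum_{\mathcal C}\|\mathbb P\Delta_{\mathcal C}\|^2\prec\ell\Big\{\frac{r_j^2r_i^k\sqrt{K_iK_j}}n+r_j^2r_i^2(\delta+\ell\varepsilon_i)^k\Big\}.$$

The sequence $r_j^2\sqrt{K_j}$ is nonincreasing. The first term in braces is therefore at most
$$r_i^{k+2}K_i/n=\ell^{-5(k+2)}/n.$$
This identity is the source of the threshold $d/(k+2)$. The sequence $r_i^4\varepsilon_i^k$ is also nonincreasing, so (3) bounds the second term by $C\delta^{k+4}\lesssim\ell^{-5}/n$. There are $O(\log^2n)$ pairs $(i,j)$, and hence $R\prec n^{-1/2}\ell^{-2}$.

**Weak duality.** Write $G=\int w(e)\,\mathrm{gap}\,f$, where
$$\mathrm{gap}(x)=\sup_q\{uq-A_k(x,q)\}-\{u\hat q-A_k(x,\hat q)\}\ge0.$$
Put $\tilde G=\int\tilde w(e/\tilde e)\,\mathrm{gap}\,f$. Since the integrands are nonnegative, $0\le\tilde G\le(1+C\delta_e)G$.

Let $\bar g(q)=\mathbb E_{Y|X,1}\dot g(q,Y)$. Choosing $q=\hat q+s$ in the supremum gives
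$$\mathrm{gap}\ge\{u-\bar g(\hat q)\}s-\int_0^s\{\bar g(\hat q+y)-\bar g(\hat q)\}\,dy-1/n.$$
Moreover,
$$\mathbb E[\rho\mid X]=(e/\tilde e)\{u-\bar g(\hat q)\}+(1-e/\tilde e)(u-\tilde u).\tag{10}$$
Multiply the inequality by $\tilde w(e/\tilde e)f$ and integrate:
$$\tilde G\ge G_0-R-C(\delta_e^2\|s\|_2+1/n).$$
With (8), this gives $\hat G\le\tilde G+(\log n)^Cn^{-1/2}\ell^{-2}$ w.h.p.

If $G\ge n^{-1/3}$, clipping ensures $\hat G\le G$. Otherwise $\tilde G\le G+Cn^{-1/2}\ell^{-2}$. Part (i) follows in both cases. ∎

### D.3 Proof of part (ii)

Let $\zeta=\mathbb E[\rho\mid X]/\tilde H$. The density is bounded, so $\bar g=A_{k-1}+O(1/n)$. By (10), Lemma 3 and (3),
$$\zeta=\xi-\hat q+O(\delta^{1+k/2}).$$
The function $\xi-\hat q$ lies within $CK_j^{-\beta/d}$ of $S_j$. Since $\beta/d>1/(k+2)$, Lemma 1 and (3) give
$$\|s_j-(\xi-\hat q)\|_\infty\le n^{-c}r_j.\tag{11}$$
Thus $\|z_{j_0}\|_\infty\le2\ell^{1/2}\varepsilon_{j_0}$, and $\|z_j\|_\infty\lesssim n^{-c}r_j$ for $j>j_0$. In all cases $\|z_j\|_\infty=o(\min\{r_j,\ell\varepsilon_j\})$. By (5), Test 1 passes.

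For Test 2, the bounded density gives $\mathbb P\Delta_b^2\lesssim a^k$. The conditional mean of the increment of $M$ is
$$\tilde w\int_v^{v+v'}\{(e/\tilde e)A_{k-2}(X,\hat q+y)-\tilde H\}\,dy+O(1/n).$$
By Lipschitz continuity, Lemma 3 and (3), this is $O(a\bar a^{k/2})$. Bessel's inequality gives $\|\mathbb P\Delta\|^2\lesssim a^2\bar a^k/K_i$. By (6) and (7), Test 2 passes.

Finally, Taylor's theorem and completing the square give
$$G=\tfrac12\int\tilde w\tilde H(\xi-\hat q)^2f+O(\delta^{2+k/2}),\qquad G_0=\tfrac12\int\tilde w\tilde H\{\zeta^2-(\zeta-s)^2\}f.$$
By (11) and (3), $|G_0-G|\lesssim\delta^{2+k/2}+n^{-c}r_{j_1}^2\lesssim n^{-1/2}\ell^{-2}$. Since $0\le G\lesssim\delta^2=o(n^{-1/3})$, clipping cannot increase the error of $\hat G_0$. Equation (8) completes the proof. ∎

## E Proofs of Theorems 1 and 2 and Corollary 1

We use the following consequence of Chernozhukov et al. (2017, Proposition 2.1, Corollary 4.2 and Lemma A.1). Take $n'\asymp n$ independent and identically distributed centered vectors with at most $n$ coordinates. Suppose the coordinates have unit variance, and their largest absolute value has fourth moment at most $(\log n)^C$. Then:

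- The law of the normalized sum differs from the Gaussian law with the same covariance by $o(1)$, uniformly over rectangles.
- W.h.p., the same holds for the conditional law of its Gaussian multiplier version.
- The Gaussian maximum lies in any interval of length $x$ with probability at most $Cx\sqrt{\log n}$.

**Theorem 1.** Condition on the training folds. W.h.p., $\max_t|\hat\phi|\le(\log n)^C(1+ZY^2)$. The variance of each $\hat\phi_i(t)$ is at least $\log^{-2}n$, so the cited result applies to the standardized scores. By (M1), $\hat\sigma$ estimates their standard deviations with uniform relative error $O(n^{-1/3})$ w.h.p. Consequently, uniformly in $|x|\le\ell^{-1/2}$,
$$\mathbb P\Big\{\max_{t\in\mathcal D_n}\sqrt{n'}(\bar\phi-\mathbb P\hat\phi)/\hat\sigma\le\hat c_\nu+x\Big\}\to1-\nu.\tag{12}$$

Propositions 2 and 3(i) give $\mathbb P\hat\phi+\hat G\le\theta+2n^{-1/2}/\ell$ w.h.p. Rounding $t$ changes $\theta$ by $O(1/n)$. After standardization, these errors are $O(\ell^{-1}\log n)$. The theorem follows from (12). ∎

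**Theorem 2.** Proposition 3(ii) makes the last bias bound two-sided. Hence (12) gives limiting coverage exactly $1-\nu$.

By Lemma 1, with a net in $q$ for $\check m$, the errors of $\hat m,\hat\omega,\hat e_1,\hat e_2$ are uniformly $O_\prec(\ell^{-6})$. With Lemma 3, this gives $|\hat\phi-\phi|\le\ell^{-1}(1+ZY^2)$ for all $O$ and $t\in\mathcal D_n$, w.h.p. By (M1), the centered empirical and multiplier processes of $\hat\phi-\phi$ are uniformly $o_P(1)$. Therefore $\hat\theta$ equals the evaluation-sample average of $\phi$ up to $o_P(n^{-1/2})$, and $\hat\sigma^2-\operatorname{Var}\phi=o_P(1)$, uniformly on the grid.

Since $A_{k-2}(x,\xi)\ge c$, the threshold $\xi$ is Lipschitz in $t$. So is $\phi$, with constant $C(1+ZY^2)$. For any sample size, its normalized empirical or multiplier process $\mathbb G$ thus satisfies
$$\mathbb E\Big[\mathbb G(t_0)^2+\int_{\mathcal D}\mathbb G'(t)^2dt\Big]\le C,\qquad t_0\in\mathcal D.$$
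Its supremum norm and $1/2$-Hölder constant are therefore $O_P(1)$. This lets us pass from the grid to $\mathcal D$, and from the evaluation sample to the full sample. With the finite-dimensional central limit theorem, it also proves weak convergence.

It remains to bound the variance below. Given $X$ and $Z=1$, $\phi$ equals $\Psi(e,\xi,Y)/e$ plus a constant. For $k=1$, its slope in $Y$ is bounded below. For $k=2$, it is quadratic with leading coefficient $-\lambda^2/(2e)$ on $\{Y\le\xi\}$, an event of probability at least $c$. Because the density is bounded, $\operatorname{Var}\phi\ge c$ in both cases. This justifies studentization and gives $\hat c_\nu=O_P(1)$. ∎

**Corollary 1.** Coverage follows from (2) and Theorem 1.

For the expansion, the solution in Appendix B gives $\psi_1=\mathbb E[2\kappa e-\kappa e^2+2\lambda^2A_2(X,\xi)]$. Differentiating, with $A_1(X,\xi)=u$, yields
$$\psi_1'(\lambda)=2\lambda\,\mathbb E\Big[\min_v\int_{-\infty}^{\xi(X)}(y-v)^2\,dF(y\mid X)\Big]\ge c.$$
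The inequality holds because $A_0(X,\xi)\ge c$ and the density is bounded.

By the envelope theorem, $\theta'=\psi_2$. Hence $J(\lambda)=\{\theta(\lambda)-\Sigma/2\}/\lambda$ has derivative $\{\Sigma-\psi_1(\lambda)\}/(2\lambda^2)$. At $\Sigma=\psi_1(\lambda_0)$, it follows that $J(\lambda)\le J(\lambda_0)-c(\lambda-\lambda_0)^2$.

The perturbation $(\hat\theta-\theta)/\lambda$ is uniformly $O_P(n^{-1/2})$, so only $|\lambda-\lambda_0|=O_P(n^{-1/4})$ matters in the supremum defining $\hat B$. On that range the perturbation varies by $o_P(n^{-1/2})$, by Theorem 2 and the Hölder bound on $\mathbb G$. ∎

## F Proof of Theorem 3

Take $f=1$, $e=1/2$ and a fixed law for control outcomes. Let $p_0$ be a smooth, positive, Lipschitz density with Gaussian tails. Choose it equal to one near zero and with threshold $\xi=0$ at the given $t$.

Choose a smooth compactly supported $\gamma$ that vanishes near zero and has $\int\gamma=0$. If $k=1$, require $\int_{-\infty}^0\gamma=-1$. If $k=2$, require support in $(-\infty,0)$ and $\int y\gamma=1$. In both cases $\int g_k(q,y)\gamma(y)\,dy=c_\gamma-q$ for $q$ near zero, where $c_\gamma$ is a constant.

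Let $\mathbb P_v$ have treated outcome density
$$p_v(y\mid x)=p_0(y)+v(x)\gamma(y).$$
For small $\|v\|_\infty$, the thresholds are smooth functions of $v(x)$ by the implicit function theorem. Thus $\mathbb P_v\in\mathcal P^*(d,\beta,L)$ if $\|v\|_{C^\beta}\le C$ and $L$ is large.

Let $\Lambda(u)$ denote $\sup_q\{uq-A_k(q)\}$ under $p_0$. Under $p_v$, this supremum is $\Lambda(u+v(x))-c_\gamma v(x)$, and $\Lambda''(u)=1/A_{k-2}(0)>0$.

In both parts, divide $[0,1]^d$ into $J=b^{-d}$ cubes of side $b$. Let $\tau>0$ be a small constant.

### F.1 Proof of part (i)

Take $1/b=\lceil n^{2/(4\beta+d)}\rceil$. On each cube, let $v$ be $\pm\tau b^\beta$ times a rescaled copy of a fixed nonzero smooth bump with integral zero. Draw the signs $\sigma_1,\dots,\sigma_J$ independently and uniformly. Linear terms integrate to zero, so
$$\theta(\mathbb P_v)-\theta(\mathbb P_0)\gtrsim\tau^2b^{2\beta}.$$

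With $a\asymp\tau^2b^{2\beta+d}$ and an independent copy $\sigma'$ of the signs, the second moment of the mixture likelihood ratio is
$$\mathbb E\Big(1+a\sum_j\sigma_j\sigma_j'\Big)^n\le\exp(n^2a^2J/2)\le\exp(C\tau^4).$$
For small $\tau$, the mixture is within total variation $(1-\nu)/2$ of $\mathbb P_0^{\otimes n}$. The event $\underline\theta\le\theta(\mathbb P_0)$ therefore has mixture probability at least $(1-\nu)/2-o(1)$. This proves (i). By (2), the same argument applies to $B(\Sigma)$ when $\Sigma$ is the value of $\psi_1(\lambda)$ under $\mathbb P_0$. ∎

### F.2 Proof of part (ii)

**Construction.** Put
$$1/b=\lceil n^{1/(\beta+d)}\rceil,\qquad a=b^\beta,\qquad\varrho=\tau b,\qquad\epsilon=a\varrho,$$
so that $na/J\le1$. Use local coordinates $x\in[0,1]^d$ on each cube. Fix smooth bumps $\chi_0,\chi_1$ supported in its interior, with $0\le\chi_0\le1$, $\chi_0\ne0$, and $\chi_1=1$ on the support of $\chi_0$.

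Let $v=a\chi_1\pi_\vartheta$, where $\pi_\vartheta$ is the polynomial of degree at most $d$ with coefficient vector $\vartheta$. Draw $\vartheta$ independently on each cube from a fixed smooth compactly supported density $\varpi$. Then $\|v\|_{C^\beta}\le C$, and the conditional quantile under $\mathbb P_v$ is $\xi=v$.

Choose a smooth even function $\eta$ supported in $[-1,1]$ such that
$$|\eta|\le1/2,\qquad\int y^l\eta(y)\,dy=0\quad(0\le l\le d),\qquad\int|y|\eta(y)\,dy>0.$$
It exists because $|y|$ is not a polynomial on $(-1,1)$. Let $\mathbb P'_v$ have treated outcome density
$$p_v(y\mid x)+\chi_0(x)\,\eta\big(\{y-v(x)\}/\epsilon\big).$$
In the original coordinates, its distribution function has Lipschitz constant $O((a+\epsilon)/b)=O(1)$ in $x$. Hence $\mathbb P'_v\in\mathcal P(d,1,L)$.

The quantile is unchanged, because $\eta$ integrates to zero on each half-line. The partial mean below the quantile falls by $\chi_0\epsilon^2\int|y|\eta/2$. Thus
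$$\theta(\mathbb P'_v)=\theta(\mathbb P_v)-c_1\epsilon^2\tag{13}$$
for a constant $c_1>0$. The prior standard deviation of $\theta(\mathbb P_v)$ is $O(aJ^{-1/2})$. This is $o(\epsilon^2)$, since $\beta<d/2-2$.

**Distance between the mixtures.** Condition on every unit's cube and treatment, which have the same law under both mixtures. The cubes are then independent, so total variation is at most the sum of its values over the cubes. On a cube with $m$ treated units, the difference of the mixture densities is the sum, over nonempty $I\subseteq\{1,\dots,m\}$, of
$$D_I=\int\prod_{i\in I}\chi_0(x_i)\,\eta\Big(\frac{y_i-v(x_i)}\epsilon\Big)\prod_{i\notin I}p_v(y_i\mid x_i)\ \varpi(\vartheta)\,d\vartheta.$$
With $l=|I|$, we always have $\|D_I\|_1\le\epsilon^l$. For $l<d$, we claim that
$$\|D_I\|_1\lesssim\epsilon^l\varrho^{d-1}(1+ma)^{d-1}.\tag{14}$$

To prove this, let $I=\{1,\dots,l\}$, and fix distinct $x_1,\dots,x_l$ in the support of $\chi_0$. The polynomial
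$$x\longmapsto\prod_{i=2}^l\frac{\langle x-x_i,\,x_1-x_i\rangle}{|x_1-x_i|}$$
has bounded coefficients and vanishes at $x_2,\dots,x_l$. At $x_1$ it equals $d_I=\prod_{i=2}^l|x_1-x_i|$. Empty products equal one.

Let $\partial$ denote differentiation in $\vartheta$ along the coefficient vector of this polynomial. The factors indexed by $2,\dots,l$ are constant in that direction, while the argument of the first $\eta$ moves at speed $-d_I/\varrho$. By its vanishing moments, $\eta$ is the $(d-1)$th derivative of a bounded function $\eta_*$ supported in $[-1,1]$.

Integrate by parts $d-1$ times. This replaces the first $\eta$ by $(\varrho/d_I)^{d-1}\eta_*$, and applies $\partial^{d-1}$ to $\varpi\prod_{i\notin I}p_v$. Now take absolute values and integrate.

- Integration over $y_1,\dots,y_l$ contributes $O(\epsilon^l)$.
- Each $p_v$ is affine in $\vartheta$, with derivative of $L^1$ norm $O(a)$. By Leibniz's rule, integration over $\vartheta$ and the other observations contributes $O((1+ma)^{d-1})$.
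- The integral of $d_I^{-(d-1)}$ over $x_1,\dots,x_l$ is bounded, because $|x|^{-(d-1)}$ is locally integrable in $\mathbb R^d$.

This proves (14).

The count $m$ is binomial with mean at most $1/a$. Hence $ma$ has bounded moments, and $\mathbb E\binom ml\epsilon^l\le\varrho^l$. Using (14) for $l<d$ and the simple bound for $l\ge d$,
$$\mathbb E\sum_{I\ne\emptyset}\|D_I\|_1\lesssim\sum_{l=1}^{d-1}\varrho^{l+d-1}+\sum_{l\ge d}\varrho^l\lesssim\varrho^d.$$
The total variation between the full mixtures is therefore at most $CJ\varrho^d=C\tau^d$.

**Conclusion.** Let $\bar\theta$ be the prior mean of $\theta(\mathbb P_v)$. By coverage and (13), the event $\underline\theta\le\bar\theta-2c_1\epsilon^2/3$ has probability at least $1-\nu-o(1)$ under the mixture of the $\mathbb P'_v$. For small $\tau$, it has probability at least $(1-\nu)/2-o(1)$ under the mixture of the $\mathbb P_v$.

Under the latter mixture, $\theta(\mathbb P_v)\ge\bar\theta-c_1\epsilon^2/3$ with probability tending to one. So for some $v$,
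$$\mathbb P_v\{\theta-\underline\theta\ge c_1\epsilon^2/3\}\ge(1-\nu)/2-o(1).$$
Since $\epsilon^2\asymp n^{-2(\beta+1)/(\beta+d)}$, this proves (ii). ∎
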